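\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myRem}{Remark}
\newtheorem{myLem}{Lemma}
\newtheorem{myPro}{Proposition}
\newtheorem{myCor}{Corollary}
\newtheorem{myAss}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Platooning with Non-identical Feedback Gains: The Spectral Robustness Bound Is Sharp on Every Undirected Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the smallest $\mathcal{H}_\infty$ gain $\gamma$ from disturbances to position errors that static relative feedback can give a platoon with a connected undirected topology. For identical controllers with position gain $k$, Zheng, Li, Li and Ren proved $\gamma\ge 1/(k\lambda)$, where $\lambda$ is the least eigenvalue of the pinned Laplacian. Identical controllers with bounded nonnegative gains cannot approach this bound as $\lambda\to0$, since resonance forces the order $\lambda^{-3/2}$. We show that non-identical controllers can. For every such topology, all known powertrain lags and every $\varepsilon\in(0,1]$, we give closed-form gains that achieve $\gamma\le(1+3\varepsilon)/(k\lambda)$. The position gains are at most $k$, and the other gains are bounded in terms of $k$, $\varepsilon$ and the largest lag only. The lower bound remains valid whenever each position gain is a vehicle factor in $[0,k]$ times a symmetric link factor in $[0,1]$, so the design is optimal in this class up to the factor $1+3\varepsilon$. If the communication range is bounded and the lags lie in a fixed positive interval, the order $1/\lambda$ is also optimal among all bounded static gains.
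\end{abstract}

\begin{IEEEkeywords}
Connected vehicles, platoon control, non-identical gains, distributed $\mathcal{H}_\infty$ control, Hardy inequality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{utomated} vehicles that travel in close formation can use road space and fuel more efficiently. In a long platoon, however, most vehicles receive no direct information about the leader, and small disturbances can build up into large position errors. The designer needs to know how much of this amplification is imposed by the communication topology, and how much can be removed by a better choice of feedback gains.

The amplification is well understood when all gains are identical. Hao and Barooah (2013) showed that a symmetric bidirectional string of $N$ double integrators has an all-to-all $\mathcal{H}_\infty$ gain of order $N^3$~\cite{hao2013}. Zheng \emph{et al.} (2016) treated third-order vehicles on a general undirected topology, and proved in \cite[Theorem~1]{zheng} that
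\begin{equation}\label{eq:source}
\gamma\ge\frac{1}{k_p\lambda},
\end{equation}
where $k_p$ is the position gain and $\lambda$ is the least eigenvalue of the pinned Laplacian. Their synthesis multiplies all gains by a coupling strength of order $1/\lambda$, and they asked whether non-identical controllers could be more robust. Pirani \emph{et al.} (2017) expressed the $\mathcal{H}_\infty$ gain of double-integrator platoons through the same eigenvalue; its order is $\lambda^{-3/2}$~\cite{pirani}.

Work on non-identical gains has concentrated on strings and lattices. Barooah \emph{et al.} (2009) improved the stability margin from order $1/N^2$ to $1/N$ by mistuning~\cite{mistuning}, and Hao and Barooah (2010) obtained this improvement from asymmetric velocity gains~\cite{hao2010}. Lin \emph{et al.} (2012) optimized spatially varying gains for an $\mathcal{H}_2$ criterion~\cite{lin}, and Pates (2024) used heterogeneous dynamic controllers to limit amplification under predecessor following~\cite{pates}. The closest work to ours is that of Herman \emph{et al.} (2017)~\cite{herman}. For a string of double integrators with symmetric position coupling, they proved that asymmetric velocity coupling lowers the bound on the peak energy of spacing and velocity errors, per unit of disturbance energy, from order $N^2$ to order $N$. They suggested that similar statements might hold for more realistic vehicles and more general graphs. To our knowledge, no static design with bounded gains was known to reach the order of \eqref{eq:source} on every topology.

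In this paper, we construct such a design. The use of asymmetric velocity feedback to create damping comes from \cite{hao2010,herman}. Our strategy is to read the direction and size of the asymmetry from the lowest eigenvector of the pinned Laplacian, and then to scale down the controller of each vehicle whose gains would be too large. A Hardy inequality shows that this scaling costs little. The contributions are as follows.
\begin{enumerate}
\item For every undirected topology in which all followers are connected to the leader, and for all known lags, we give explicit static gains with $\gamma\le(1+3\varepsilon)/(k\lambda)$ and position gains at most $k$ (Theorem~\ref{th:main}). For fixed $\varepsilon\in(0,1]$, the bounds on all gains are independent of the size, the degrees and the shape of the graph. Compared with bounded identical gains, the order of $\gamma$ drops from $\lambda^{-3/2}$ to $\lambda^{-1}$. This answers the question in \cite{zheng}.
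\item We give matching lower bounds. The bound \eqref{eq:source} extends to a class of non-identical controllers that contains our design (Theorem~\ref{th:lower}). For bounded communication range and lags in a fixed positive interval, it extends up to a constant to all bounded static gains (Theorem~\ref{th:range}).
\item We prove that velocity asymmetry alone does not suffice on general graphs. On one family of topologies, every controller with bounded gains and a common position gain has $\gamma$ of order at least $\lambda^{-3/2}$ (Proposition~\ref{pr:hub}).
\end{enumerate}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:analysis} proves the lower bounds, and Section~\ref{sec:synthesis} presents the synthesis and its consequences for topology selection. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

\emph{Notations}: The imaginary unit is $\jmath$, and $y^*$ is the conjugate transpose of $y$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $x^+=\max\{x,0\}$. The indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

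\section{Problem Statement}\label{sec:problem}

We use the model of \cite{zheng}, but let the lags and the gains vary through the platoon. The leader has index $0$ and moves at constant speed. The followers have indices $1,\dots,N$.

\subsection{Vehicle Dynamics}

Let $y_i$ be the deviation of follower $i$ from its desired position under a constant spacing policy. Then
\begin{equation}
\tau_i\dddot y_i+\ddot y_i=u_i+w_i,
\end{equation}
where $\tau_i>0$ is the powertrain lag, $u_i$ is the control and $w_i$ is the disturbance. We let $\bar\tau$ be an upper bound on the lags, and always set $y_0=0$.

\subsection{Model of the Topology}

Links between followers are undirected. A follower that is linked to the leader is called pinned. Let $\mathbb I_i\subseteq\{0,\dots,N\}$ be the set of vehicles linked to follower $i$, and let $\mathcal E$ be the set of all links, including those to the leader. The following assumption is in force throughout.

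\begin{myAss}\label{as:1}
Every follower is joined to the leader by a path.
\end{myAss}

The pinned Laplacian $M$, denoted $\mathcal L+\mathcal P$ in \cite{zheng}, satisfies
\begin{equation}
(My)_i=\sum_{j\in\mathbb I_i}(y_i-y_j),\qquad
y^*My=\sum_{\{i,j\}\in\mathcal E}|y_i-y_j|^2 .
\end{equation}
It is symmetric and, by Assumption~\ref{as:1}, positive definite. Its least eigenvalue is $\lambda$. The \emph{depth} $R$ is the largest graph distance from a follower to the leader. The topology has \emph{range} $r\ge1$ if linked followers $i,j$ always satisfy $|i-j|\le r$. This places no restriction on the set of pinned followers.

\subsection{Non-identical Distributed Controllers}

We consider the static laws
\begin{equation}\label{eq:law}
u_i=-\sum_{j\in\mathbb I_i}\left[k^p_{ij}(y_i-y_j)+k^v_{ij}(\dot y_i-\dot y_j)+k^a_{ij}(\ddot y_i-\ddot y_j)\right]
\end{equation}
with real gains. The controller is \emph{identical} if $(k^p_{ij},k^v_{ij},k^a_{ij})=(k_p,k_v,k_a)$ for all $i,j$, which is the case studied in \cite{zheng}.

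\begin{myDef}
The position gains are \emph{reciprocal of level} $k>0$ if $k^p_{ij}=c_i\kappa_{ij}$, where $0\le c_i\le k$, $0\le\kappa_{ij}\le1$, and $\kappa_{ij}=\kappa_{ji}$ for linked followers $i,j$.
\end{myDef}

This covers a separate position gain in $[0,k]$ for each vehicle, and also a separate symmetric position gain in $[0,k]$ for each link. It does not constrain the velocity or acceleration gains.

\subsection{Closed-loop Dynamics and $\gamma$-gain}

Define $L_p$ by $(L_py)_i=\sum_{j\in\mathbb I_i}k^p_{ij}(y_i-y_j)$, and define $L_v$ and $L_a$ in the same way. Put
\begin{equation}
T(s)=\diag(1+\tau_is),\qquad L(s)=L_p+sL_v+s^2L_a,\qquad Z(s)=s^2T(s)+L(s).
\end{equation}
The closed-loop poles are the $3N$ zeros of $\det Z$, and the transfer matrix from $w$ to $y$ is $G=Z^{-1}$. If the platoon is asymptotically stable, its $\gamma$-gain is the induced $\mathcal L_2$ norm
\begin{equation}\label{eq:gamma}
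\gamma=\sup_{\omega\ge0}\|G(\jmath\omega)\|=\sup_{\re s\ge0}\|G(s)\|.
\end{equation}
Otherwise we set $\gamma=\infty$, so stability may be assumed when proving lower bounds.

\section{Robustness Analysis of Platoons with Non-identical Gains}\label{sec:analysis}

This section establishes the benchmarks for the synthesis. We then show why two simpler classes of controllers miss them.

\subsection{Lower Bounds of Order $1/\lambda$}

The zero-frequency argument behind \eqref{eq:source} extends directly.

\begin{myTheo}\label{th:lower}
For any lags and any controller \eqref{eq:law} whose position gains are reciprocal of level $k$, we have $\gamma\ge1/(k\lambda)$.
\end{myTheo}

\begin{IEEEproof}
We have $L_p=\diag(c_i)M_\kappa$, where $M_\kappa$ is the pinned Laplacian with link weights $\kappa_{ij}$. Since $0\preceq M_\kappa\preceq M$, a unit eigenvector $y$ for the least eigenvalue of $M_\kappa$ satisfies $\|L_py\|\le k\lambda$. Hence $\gamma\ge\|G(0)\|=\|L_p^{-1}\|\ge1/(k\lambda)$.
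\end{IEEEproof}

For bounded range, reciprocity can be dropped. The reason is that vehicles far from the leader need a long time to detect a disturbance common to all of them. Limited range and finite propagation speed were used earlier to prove impossibility results for string stability~\cite{middleton,farnam}.

\begin{myTheo}\label{th:range}
Suppose that the topology has range $r$, that $0<\underline\tau\le\tau_i\le\bar\tau$ for all $i$, and that all gains in \eqref{eq:law} have absolute value at most $g$. There is a constant $c>0$, depending only on $r,g,\underline\tau,\bar\tau$, such that
\begin{equation}\label{eq:range}
\gamma\ge cR^2\ge\frac{c}{2r\lambda}.
\end{equation}
\end{myTheo}

\begin{IEEEproof}
Take a shortest-path tree rooted at the leader. By the Cauchy--Schwarz inequality, $|y_i|^2$ is at most $R$ times the sum of the squared differences of $y$ along the tree path to $i$. Each link lies on at most $2r(R-1)+1\le2rR$ of these paths. Summing over $i$ gives
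\begin{equation}\label{eq:depth}
1/\lambda\le2rR^2,
\end{equation}
which is the second inequality in \eqref{eq:range}.

The absolute row and column sums of $L_p,L_v,L_a$ are at most $\ell=(4r+1)g$, so their norms are at most $\ell$. In particular,
\begin{equation}\label{eq:trivial}
\gamma\ge\|L_p^{-1}\|\ge1/\ell .
\end{equation}
Choose a follower at distance $R$ from the leader, and let $\mathcal B_h$ be the ball of radius $h$ around it in the graph of followers. Put
\[
n=\lfloor (R-1)/2\rfloor,\qquad \psi=\mathbf 1_{\mathcal B_n}/|\mathcal B_n|,\qquad \chi=\mathbf 1_{\mathcal B_{2n}} .
\]
Then $\psi^T\chi=1$. Since $|\mathcal B_n|\ge n+1$ and $|\mathcal B_{2n}|\le4rn+1$, we also have $\|\psi\|\|\chi\|\le2\sqrt r$. The function $f(s)=s^2\psi^TG(s)T(s)\chi-1$ is analytic for $\re s\ge0$, where \eqref{eq:gamma} gives
\begin{equation}\label{eq:fbound}
|f(s)+1|\le2\sqrt r\,\gamma|s|^2|1+\bar\tau s| .
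\end{equation}

Let $s_0=\max\{1,9\ell/\underline\tau\}$ and $K(s)=(s^2T(s))^{-1}L(s)$. On the line $\re s=s_0$ we have $\|K\|\le3\ell/(\underline\tau|s|)\le1/3$ and $s^2GT=(I+K)^{-1}$. If $n\ge1$, each follower in $\mathcal B_{2n-1}$ is unpinned and has all its neighbors in $\mathcal B_{2n}$, so $K\chi$ vanishes on $\mathcal B_{2n-1}$. By induction, $K^p\chi$ vanishes on $\mathcal B_{2n-p}$, and thus $\psi^TK^p\chi=0$, for $1\le p\le n$. The Neumann series now yields, for every $n\geq0$,
\[
|f(s)|\le2\sqrt r\sum_{p>n}3^{-p}\le\sqrt r\,e^{-n}\qquad(\re s=s_0).
\]

Consider
\[
\Phi(s)=\frac{f(s)}{(1+\sqrt\gamma\,s)^2(1+\bar\tau s)} .
\]
By \eqref{eq:fbound}, $|\Phi|\le3\sqrt r$ for $\re s\ge0$. Moreover, $|\Phi|\le3\sqrt r\,e^{-n}$ for $\re s=s_0$. Hadamard's three-lines theorem gives
\begin{equation}\label{eq:three}
|\Phi(s)|\le3\sqrt r\,e^{-ns/s_0}\qquad(0\le s\le s_0).
\end{equation}
Set $\delta=\min\{\ell^{-1/2},(4\sqrt r(1+\bar\tau))^{-1/2}\}$ and $s_1=\delta/\sqrt\gamma$. Then $\delta\le1$, and $s_1\le1$ by \eqref{eq:trivial}. From \eqref{eq:fbound} we get $|f(s_1)|\ge1/2$, so $|\Phi(s_1)|\ge1/(8(1+\bar\tau))$. Comparison with \eqref{eq:three} shows that
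\[
n\le\frac{s_0}{\delta}\ln\!\big(24\sqrt r(1+\bar\tau)\big)\sqrt\gamma .
\]
Since $R\le2n+2\le2n+2\sqrt{\ell\gamma}$, the first inequality in \eqref{eq:range} follows.
\end{IEEEproof}

\subsection{Controllers That Cannot Reach These Bounds}

The first obstruction is the resonance known from \cite{hao2013,pirani}. We record it for the present model.

\begin{myLem}\label{le:identical}
If $\tau_i=\tau$ for all $i$, every stabilizing identical controller with nonnegative gains satisfies
$\gamma\ge1/(k_v\sqrt{k_p}\,\lambda^{3/2})$.
\end{myLem}

\begin{IEEEproof}
On an eigenvector of $M$ for $\lambda$, the matrix $Z(s)$ acts as the scalar $\tau s^3+(1+\lambda k_a)s^2+\lambda k_vs+\lambda k_p$. Take $\omega^2=\lambda k_p/(1+\lambda k_a)$. The Routh--Hurwitz criterion gives $k_p>0$ and $\lambda k_v>\tau\omega^2$. At $s=\jmath\omega$, the modulus of the scalar is therefore $\omega(\lambda k_v-\tau\omega^2)\le k_v\sqrt{k_p}\,\lambda^{3/2}$.
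\end{IEEEproof}

Freeing the velocity and acceleration gains does not always remove this resonance. In the \emph{hub topology}, the links are $\{0,1\}$ and $\{1,j\}$ for $j=2,\dots,N$. The all-ones test vector gives $\lambda\le1/N$, and $1/\lambda\le\operatorname{tr}M^{-1}=2N-1$.

\begin{myPro}\label{pr:hub}
On the hub topology, suppose that $k^p_{ij}=k>0$ for all $i,j$, and that all gains have absolute value at most $g$. Then $\gamma\ge cN^{3/2}$ for $N\ge N_0$, where $c>0$ and $N_0$ depend only on $g$ and $\bar\tau$.
\end{myPro}

\begin{IEEEproof}
If $k\le N^{-1/2}$, apply Theorem~\ref{th:lower}. Otherwise let $\omega=\sqrt{k/N}$ and $\delta=\omega/k\le N^{-1/4}$. At $s=\jmath\omega$, with implied constants depending only on $g$ and $\bar\tau$,
\begin{align*}
P_i&:=s^2(1+\tau_is)=-\omega^2(1+O(\delta)),\\
K_{ij}&:=k+k^v_{ij}s+k^a_{ij}s^2=k(1+O(\delta)),\\
d_j&:=P_j+K_{j1}=k(1+O(\delta))\qquad(j\ge2).
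\end{align*}
Define $\xi_1=\eta_1=1$, and $\xi_j=K_{j1}/d_j$, $\eta_j=K_{1j}/d_j$ for $j\ge2$. All these entries equal $1+O(\delta)$. Block inversion gives
\[
G(\jmath\omega)=\frac{\xi\eta^T}{\Delta}+\diag(0,d_2^{-1},\dots,d_N^{-1}),\qquad
\Delta=K_{10}+\sum_{j=1}^NP_j\eta_j ,
\]
where $\Delta\ne0$ by stability. Since $N\omega^2=k$, we have $\Delta=O(k\delta)=O(N^{-1/2})$. The first term thus has norm at least a constant times $N^{3/2}$, while the second has norm $O(1/k)=O(N^{1/2})$.
\end{IEEEproof}

\begin{myRem}\label{re:hub}
Reciprocity and bounded range cannot both be omitted from the lower bounds. On the hub topology, let follower $1$ put zero gains on the other followers, and use $k^p_{ij}+k^v_{ij}s+k^a_{ij}s^2=(1+\tau_is)(1+2s)$ elsewhere. With $\tilde w=T^{-1}w$, we get $(s+1)^2y_1=\tilde w_1$ and $(s+1)^2y_j=(1+2s)y_1+\tilde w_j$. Hence $\gamma=O(\sqrt N)$, whereas $1/\lambda\ge N$.
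\end{myRem}

\section{Distributed $\mathcal H_\infty$ Controller Synthesis with Bounded Gains}\label{sec:synthesis}

We first build a directed velocity coupling from the topology. It need not commute with $M$, so we estimate quadratic forms instead of decoupling the platoon into modes. We then prove the main theorem and discuss topology selection.

\subsection{Construction of the Velocity Coupling}

The matrix $M$ has one irreducible diagonal block for each connected component of the graph of followers. By the Perron--Frobenius theorem, each block has a positive eigenvector for its least eigenvalue. Stack these eigenvectors into $\varphi\in\mathbb R^N$ and set $\varphi_0=0$. Then
\[
\varphi_i>0,\qquad \nu_i:=(M\varphi)_i/\varphi_i\ge\lambda\qquad(i=1,\dots,N).
\]
For a follower $i$ and $j\in\mathbb I_i$, define
\begin{equation}\label{eq:xq}
x_{ij}=\frac{\varphi_i-\varphi_j}{\varphi_i+\varphi_j}\in(-1,1],\qquad
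q_i=\sum_{j\in\mathbb I_i}\frac{2x_{ij}^2}{1+x_{ij}},\qquad
(By)_i=\sum_{j\in\mathbb I_i}x_{ij}^+(y_i-y_j).
\end{equation}
Note that $x_{ij}^2\le q_i$. To each $y\in\mathbb C^N$ we associate real numbers $A,Q,E,\rho,\sigma$ by
\begin{equation}\label{eq:forms}
A=\lambda\|y\|^2,\qquad Q=\sum_iq_i|y_i|^2,\qquad E=y^*My,\qquad \rho+\jmath\sigma=y^*By .
\end{equation}

\begin{myLem}\label{le:forms}
For every $y\in\mathbb C^N$,
\begin{align}
\rho&\ge(A+Q)/4,\label{eq:damp}\\
E&\ge(A+Q)/4,\label{eq:hardy}\\
|\sigma|&\le\tfrac12\sqrt{(E-A)Q}.\label{eq:skew}
\end{align}
\end{myLem}

Inequality \eqref{eq:hardy} is a Hardy inequality. Deriving such inequalities from a positive supersolution is a standard technique, as is the ground state representation \eqref{eq:gsr} below; see \cite{keller}. We include the full argument.

\begin{IEEEproof}
We have
\[
1-\frac{\varphi_j}{\varphi_i}=\frac{2x_{ij}}{1+x_{ij}}=2x_{ij}-\frac{2x_{ij}^2}{1+x_{ij}} .
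\]
Summing over $j\in\mathbb I_i$ gives $2\sum_jx_{ij}=\nu_i+q_i$. In the sums over $\mathcal E$ below, each link is written once, as $(i,j)$ with $\varphi_i\ge\varphi_j$. Then $i$ is a follower and $x_{ij}\ge0$. Since $x_{ji}=-x_{ij}$ between followers,
\begin{equation}\label{eq:div}
\sum_{\mathcal E}x_{ij}\big(|y_i|^2-|y_j|^2\big)=\frac12\sum_i(\nu_i+q_i)|y_i|^2\ge\frac{A+Q}{2}.
\end{equation}
A link between followers contributes to $Q$ the amount
\[
2x_{ij}^2\left(\frac{|y_i|^2}{1+x_{ij}}+\frac{|y_j|^2}{1-x_{ij}}\right)\ge x_{ij}^2\big(|y_i|+|y_j|\big)^2,
\]
by the Cauchy--Schwarz inequality. A link to the leader has $x_{i0}=1$ and contributes $|y_i|^2$. Therefore
\begin{equation}\label{eq:Q}
\sum_{\mathcal E}x_{ij}^2\big(|y_i|+|y_j|\big)^2\le Q .
\end{equation}

Now $y^*By=\sum_{\mathcal E}x_{ij}\bar y_i(y_i-y_j)$, and
$2\re[\bar y_i(y_i-y_j)]=|y_i-y_j|^2+|y_i|^2-|y_j|^2$. Thus \eqref{eq:div} implies \eqref{eq:damp}.

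Next, $|y_i|^2-|y_j|^2\le|y_i-y_j|(|y_i|+|y_j|)$. With \eqref{eq:div}, \eqref{eq:Q} and the Cauchy--Schwarz inequality, this gives $(A+Q)/2\le\sqrt{EQ}\le\sqrt{E(A+Q)}$, and \eqref{eq:hardy} follows.

Finally, put $z_i=y_i/\varphi_i$, and let $\mathcal E'$ be the set of links between followers. Expanding the squares shows that
\begin{equation}\label{eq:gsr}
\sum_{\mathcal E'}\varphi_i\varphi_j|z_i-z_j|^2=E-\sum_i\nu_i|y_i|^2\le E-A .
\end{equation}
Because $|\im(\bar z_iz_j)|\le|z_i-z_j|\min\{|z_i|,|z_j|\}\le|z_i-z_j|\sqrt{|z_i||z_j|}$, we have
\[
|\im(\bar y_iy_j)|\le\sqrt{\varphi_i\varphi_j}\,|z_i-z_j|\,\frac{|y_i|+|y_j|}{2}.
\]
Insert this in $\sigma=-\sum_{\mathcal E'}x_{ij}\im(\bar y_iy_j)$. The Cauchy--Schwarz inequality, \eqref{eq:Q} and \eqref{eq:gsr} then give \eqref{eq:skew}.
\end{IEEEproof}

By \eqref{eq:damp}, the relative feedback $B\dot y$ dissipates at least as much as an absolute damper of strength $(\lambda+q_i)/4$ on each vehicle.

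\subsection{Synthesis of the Controller}

Fix $k>0$ and $\varepsilon\in[0,1]$, and put
\begin{equation}
b=\sqrt{40k/\lambda},\qquad m_i=\sqrt{1+\varepsilon q_i/\lambda}.
\end{equation}
The proposed gains are
\begin{equation}\label{eq:gains}
k^p_{ij}=\frac{k}{m_i},\qquad
k^v_{ij}=\frac{b\,x_{ij}^++\tau_ik}{m_i},\qquad
k^a_{ij}=\frac{\tau_i\,b\,x_{ij}^+}{m_i}.
\end{equation}
We now state the main result.

\begin{myTheo}\label{th:main}
Consider any undirected topology satisfying Assumption~\ref{as:1} and any lags $0<\tau_i\le\bar\tau$. The controller \eqref{eq:law} with gains \eqref{eq:gains} has the following properties.
\begin{enumerate}
\item All gains are nonnegative, and the position gains are reciprocal of level $k$. If $\varepsilon>0$, then
\[
k^v_{ij}\le\sqrt{40k/\varepsilon}+\bar\tau k,\qquad k^a_{ij}\le\bar\tau\sqrt{40k/\varepsilon}.
\]
\item The platoon is asymptotically stable, and every closed-loop pole satisfies
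$\re s\le-\min\{1/\bar\tau,\sqrt{k\lambda}/102\}$.
\item The $\gamma$-gain satisfies
\begin{equation}\label{eq:main}
\frac1{k\lambda}\le\gamma\le\frac{1+3\varepsilon}{k\lambda}.
\end{equation}
\end{enumerate}
\end{myTheo}

\begin{IEEEproof}
1) Take $c_i=k/m_i\le k$ and $\kappa_{ij}=1$. For $\varepsilon>0$, the inequality $x_{ij}^2\le q_i$ gives $bx_{ij}^+/m_i\le b\sqrt{\lambda/\varepsilon}=\sqrt{40k/\varepsilon}$. The stated bounds follow.

2) The gains satisfy $k^p_{ij}+k^v_{ij}s+k^a_{ij}s^2=(1+\tau_is)(k+bx_{ij}^+s)/m_i$. With $D=\diag(m_i)$, this gives
\begin{equation}\label{eq:factor}
Z(s)=T(s)D^{-1}F(s),\qquad F(s)=s^2D+sbB+kM .
\end{equation}
For $y\ne0$, we use \eqref{eq:forms} together with
\[
\mu=y^*Dy,\qquad S=A+Q,\qquad H=\lambda\|y\|\|Dy\|=\sqrt{A(A+\varepsilon Q)} .
\]
These quantities satisfy
\begin{equation}\label{eq:H}
\lambda\mu\le H\le A+\varepsilon Q/2\le S .
\end{equation}

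By \eqref{eq:factor}, the poles are the numbers $-1/\tau_i$ and the zeros of $\det F$. Suppose $F(s)y=0$ with $y\ne0$. Then $s\ne0$, since $M$ is invertible, and $y^*F(s)y=0$ reads
\begin{equation}\label{eq:pole}
\mu s+kE/s=-b(\rho+\jmath\sigma).
\end{equation}
Put $h=kE/|s|^2$. Taking real parts gives $-\re s=b\rho/(\mu+h)$.

To bound $h$, note that $|y^*By|\le\sqrt{QE}$ by \eqref{eq:Q} and the Cauchy--Schwarz inequality. If $h\ge2\mu$, the left side of \eqref{eq:pole} has modulus at least $|s|(h-\mu)\ge|s|h/2$. Squaring gives $kEh/4\le b^2QE$, that is, $h\le160Q/\lambda$. If $h<2\mu$, then $h\le2S/\lambda$ by \eqref{eq:H}. In both cases $\mu+h\le161S/\lambda$, and \eqref{eq:damp} yields
\[
-\re s\ge\frac{b\lambda}{644}\ge\frac{\sqrt{k\lambda}}{102}.
\]

3) The lower bound is Theorem~\ref{th:lower}. For the upper bound, fix $\omega\ge0$ and $y\ne0$. Put $t=\omega b/k$, write $y^*F(\jmath\omega)y=k(U+\jmath V)$ with $U,V$ real, and let $J=\sqrt{U^2+V^2}$. Since $\omega^2/k=t^2\lambda/40$, we obtain from \eqref{eq:H} and \eqref{eq:damp} that
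\begin{equation}\label{eq:UV}
U=E-t\sigma-\frac{\omega^2\mu}{k}\ge E-t|\sigma|-\frac{t^2H}{40},\qquad V=t\rho\ge\frac{tS}{4}.
\end{equation}

We first show that $A\le J$. By \eqref{eq:skew} and completion of the square,
\[
E-t|\sigma|\ge A+(E-A)-\frac t2\sqrt{(E-A)Q}\ge A-\frac{t^2Q}{16}.
\]
The inequality $U^2\ge2AU-A^2$ holds for either sign of $U$. Hence
\begin{align*}
J^2&\ge A^2-t^2\left(\frac{AQ}{8}+\frac{AH}{20}\right)+\frac{t^2(A+Q)^2}{16}\\
&=A^2+t^2\left(\frac{A^2+Q^2}{16}-\frac{AH}{20}\right).
\end{align*}
By \eqref{eq:H}, $AH\le A^2+AQ/2\le\frac54(A^2+Q^2)$. The last bracket is thus nonnegative, and $A\le J$.

We next show that $S\le7J$. If $t\ge1$, then $J\ge V\ge S/4$. Suppose $t\le1$. By \eqref{eq:hardy} we have $Q\le4E$, so \eqref{eq:skew} gives $|\sigma|\le E$. Then \eqref{eq:UV}, \eqref{eq:hardy} and \eqref{eq:H} imply
\[
\sqrt2\,J\ge U+V\ge\frac{(1-t)S}{4}-\frac{S}{40}+\frac{tS}{4}=\frac{9S}{40},
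\]
and $40\sqrt2/9<7$.

Combining the two estimates with \eqref{eq:H}, we find
\[
H\le\Big(1-\frac\varepsilon2\Big)A+\frac\varepsilon2S\le(1+3\varepsilon)J .
\]
In other words, for every $y\in\mathbb C^N$,
\begin{equation}\label{eq:coercive}
k\lambda\|y\|\|Dy\|\le(1+3\varepsilon)\,|y^*F(\jmath\omega)y| .
\end{equation}
Now let $y=G(\jmath\omega)w$ with $w\ne0$. By \eqref{eq:factor}, $F(\jmath\omega)y=DT(\jmath\omega)^{-1}w$. Since $\|T(\jmath\omega)^{-1}\|\le1$, we have $|y^*F(\jmath\omega)y|\le\|Dy\|\|w\|$. Cancelling $\|Dy\|$ in \eqref{eq:coercive} gives $k\lambda\|y\|\le(1+3\varepsilon)\|w\|$, which proves \eqref{eq:main}.
\end{IEEEproof}

\begin{myRem}
For $\varepsilon=0$, all position gains equal $k$ and \eqref{eq:source} holds with equality, but some velocity gains are of order $\lambda^{-1/2}$. For fixed $\varepsilon>0$, the factors $m_i$ keep all gains bounded. Proposition~\ref{pr:hub} shows that some variation of the position gains is then unavoidable in general.
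\end{myRem}

\begin{myRem}
To guarantee $\gamma\le\gamma_d$ for a prescribed $\gamma_d$, take $k=(1+3\varepsilon)/(\gamma_d\lambda)$. No reciprocal position gains of level below $1/(\gamma_d\lambda)$ can do so. The design needs an offline eigenvector computation on the topology, and each vehicle must know its own lag. Online, it uses the same measurements as the controller in \cite{zheng}.
\end{myRem}

The design can be fitted to any positive limits on the gains.

\begin{myCor}\label{co:box}
Given $\bar k_p,\bar k_v,\bar k_a>0$, let $\gamma^\star$ be the infimum of $\gamma$ over all controllers \eqref{eq:law} with reciprocal position gains of level $\bar k_p$, with $0\le k^v_{ij}\le\bar k_v$ and with $0\le k^a_{ij}\le\bar k_a$. Put $\beta=\min\{\bar k_v/2,\bar k_a/\bar\tau\}$. On every undirected topology satisfying Assumption~\ref{as:1},
\begin{equation}
\frac1{\bar k_p}\le\lambda\gamma^\star\le\max\left\{\frac1{\bar k_p},\frac{40}{\beta^2},\frac{\bar\tau}{\beta}\right\}+\frac{120}{\beta^2}.
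\end{equation}
\end{myCor}

\begin{IEEEproof}
The lower bound is Theorem~\ref{th:lower}. Apply Theorem~\ref{th:main} with $k=\min\{\bar k_p,\beta^2/40,\beta/\bar\tau\}$ and $\varepsilon=40k/\beta^2$. Then $k^v_{ij}\le2\beta\le\bar k_v$ and $k^a_{ij}\le\bar\tau\beta\le\bar k_a$, while $(1+3\varepsilon)/k=1/k+120/\beta^2$.
\end{IEEEproof}

In particular, $\lambda\gamma^\star\to1/\bar k_p$ as $\beta\to\infty$, uniformly over all topologies and platoon sizes.

\subsection{Consequences for Topology Selection}

Zheng \emph{et al.} proposed maximizing $\lambda$ as an intuitive rule for choosing a topology, and recommended mini-platoons as a practical architecture~\cite{zheng}. By Corollary~\ref{co:box}, within any family of admissible topologies, a maximizer of $\lambda$ minimizes $\gamma^\star$ up to a factor that depends only on the gain limits and $\bar\tau$. For bounded range, mini-platoons are optimal in order.

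\begin{myCor}\label{co:mini}
Fix $r\ge1$, $g>0$ and $0<\underline\tau\le\bar\tau$. Consider topologies of range $r$, lags in $[\underline\tau,\bar\tau]$ and controllers \eqref{eq:law} with gains in $[-g,g]$. The following statements hold with constants depending only on $r,g,\underline\tau,\bar\tau$.
\begin{enumerate}
\item On each topology, the infimum of $\gamma$ is $\Theta(1/\lambda)=\Theta(R^2)$.
\item If the topology may also be chosen, with $\Omega$ pinned followers, the infimum is $\Theta((N/\Omega)^2)$. This order is attained by $\Omega$ bidirectional mini-platoons of nearly equal length, each pinned at its first vehicle.
\end{enumerate}
\end{myCor}

\begin{IEEEproof}
The first statement follows from Theorem~\ref{th:range}, Corollary~\ref{co:box} and \eqref{eq:depth}. At most $2rR$ followers are within distance $R-1$ of a given pinned follower in the graph of followers, so $R\ge N/(2r\Omega)$. The mini-platoons have $R=\lceil N/\Omega\rceil$. This gives the second statement.
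\end{IEEEproof}

\section{A Worked Example}\label{sec:example}

Consider the bidirectional string in which only follower $1$ is pinned. With $\theta=\pi/(2N+1)$,
\[
\varphi_i=\sin(i\theta),\qquad \lambda=4\sin^2\frac\theta2,\qquad
x_{i,i-1}=\tan\frac\theta2\,\cot\frac{(2i-1)\theta}{2}>0 .
\]
Thus $B$ couples each vehicle to its predecessor only, and the gains \eqref{eq:gains} are elementary functions of $i$ and $N$.

Take $\tau_i=0.5$, $k=0.1$ and $\varepsilon=1$. For every $N$, the position, velocity and acceleration gains are at most $0.1$, $2.05$ and $1$, respectively, and Theorem~\ref{th:main} gives $\gamma\le40/\lambda$. By Lemma~\ref{le:identical}, every identical controller with nonnegative gains within the same limits has $\gamma\ge1.54\,\lambda^{-3/2}$. Since $\lambda^{-1/2}\ge(2N+1)/\pi$, its $\gamma$-gain is at least $N/41$ times that of the proposed design. These figures evaluate the proved bounds, whose numerical constants we have not optimized.

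\section{Conclusion}\label{sec:conclusion}

This paper has shown that the bound $\gamma\ge1/(k\lambda)$ of \cite{zheng} describes the achievable robustness of platoons with reciprocal position gains. On every connected undirected topology, the static gains \eqref{eq:gains} approach it within any prescribed relative error, while remaining bounded independently of the graph (Theorem~\ref{th:main}). For bounded communication range and lags in a fixed positive interval, no bounded static gains give a better order (Theorem~\ref{th:range}).

Two questions remain open. The optimal order for non-reciprocal position gains on topologies of unbounded range is not determined here, and Remark~\ref{re:hub} shows that it can be smaller than $1/\lambda$. Also, the factorization \eqref{eq:factor} assumes exactly known lags and perfect communication, so uncertain lags and delays require a separate analysis.

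\begin{thebibliography}{99}

\bibitem{hao2013}
H.~Hao and P.~Barooah, ``Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction,'' \emph{Int. J. Robust Nonlinear Control}, vol.~23, 2013.

\bibitem{zheng}
Y.~Zheng, S.~E. Li, K.~Li, and W.~Ren, ``Platooning of connected vehicles with undirected topologies: Robustness analysis and distributed H-infinity controller synthesis,'' arXiv:1611.01412, 2016.

\bibitem{pirani}
M.~Pirani, E.~Hashemi, J.~W. Simpson-Porco, B.~Fidan, and A.~Khajepour, ``Graph theoretic approach to the robustness of $k$-nearest neighbor vehicle platoons,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~18, 2017.

\bibitem{mistuning}
P.~Barooah, P.~G. Mehta, and J.~P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

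\bibitem{hao2010}
H.~Hao and P.~Barooah, ``Control of large 1D networks of double integrator agents: Role of heterogeneity and asymmetry on stability margin,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010, pp.~7395--7400.

\bibitem{lin}
F.~Lin, M.~Fardad, and M.~R. Jovanovi\'c, ``Optimal control of vehicular formations with nearest neighbor interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{pates}
R.~Pates, ``Exploiting heterogeneity in the decentralised control of platoons,'' arXiv:2406.07271, 2024.

\bibitem{herman}
I.~Herman, S.~Knorn, and A.~Ahl\'en, ``Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling,'' \emph{Automatica}, vol.~82, 2017; arXiv:1604.00868.

\bibitem{middleton}
R.~H. Middleton and J.~H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.

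\bibitem{farnam}
A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{keller}
M.~Keller, Y.~Pinchover, and F.~Pogorzelski, ``Optimal Hardy inequalities for Schr\"odinger operators on graphs,'' \emph{Commun. Math. Phys.}, vol.~358, 2018; arXiv:1612.04051.

\end{thebibliography}
\end{document}
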